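\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\kk}{\mathbf k}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf Approximate Controllability of Parabolic Integro--Differential Equations with Space-Dependent Memory: a Sharp Condition on the Regularity Class in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
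\maketitle

\begin{abstract}
We study the interior control problem
\[
y_t+Ay=\int_0^tB(t,s)y(s)\,ds+\chi_\omega u,\qquad 0<t<T,
\]
in a bounded domain with Dirichlet conditions. Here $A$ is a time-independent self-adjoint elliptic operator with Lipschitz leading coefficients, and $B(t,s)$ is a second-order operator in divergence form whose coefficients are bounded and measurable in space and continuous in $(t,s)$. Suppose that, near $t=s=T$, the $n$th time derivatives of these coefficients are bounded by $M^{n+1}(n!)^2L_n^{2n}$, with $L_n\ge1$ nondecreasing. We prove approximate controllability from every nonempty open set $\omega$ when
\[
\frac1{L_2}+\frac1{L_{2^2}}+\frac1{L_{2^{2^2}}}+\cdots=\infty .
\]
This covers all kernels that are analytic, or Gevrey of order two, in time. The condition is sharp: if the series converges and $\omega$ is not dense, the class contains a smooth convolution kernel of order zero for which approximate controllability fails, with $A=-\Delta+a_0$ and a suitable smooth $a_0\ge0$. When the series diverges, the control of least norm is also identified by penalization.
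\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$ be bounded, open and connected, let $\omega\subset\Omega$ be nonempty and open, and let $T>0$. This paper concerns the controlled equation
\begin{equation}\label{state}
\begin{aligned}
y_t+Ay&=\int_0^tB(t,s)y(s)\,ds+\chi_\omega u&&\text{in }(0,T)\times\Omega,\\
y&=0&&\text{on }(0,T)\times\partial\Omega,\\
y(0)&=y_0\in X:=L^2(\Omega),
\end{aligned}
\end{equation}
where all functions are real and
\begin{align}
A&=-\dv(a(x)\nabla)+a_0(x),\label{A}\\
B(t,s)&=-\sum_{i,j=1}^d\partial_j\big(b_{ij}(t,s;x)\partial_i\big)+\sum_{j=1}^db_j(t,s;x)\partial_j+b_0(t,s;x).\label{B}
\end{align}
Such equations describe heat flow and diffusion in media with memory. In a heterogeneous medium the kernel depends on $x$, and $B(t,s)$ does not commute with $A$.

For scalar convolution kernels independent of $x$, approximate controllability is well understood. Barbu and Iannelli \cite{BI} proved it for a class of completely monotone kernels, Zhou and Gao \cite{ZG} for constant kernels, and Halanay and Pandolfi \cite{HP} for $B(t,s)=M(t-s)\Delta$ with any $M\in C^1$. Pandolfi \cite{Pa} studied kernels of fractional type. In these cases the equation decouples along the eigenfunctions of $A$. Null controllability from a fixed region generally fails \cite{GI,HP,WZZ}. Carleman estimates were applied to integro-differential control problems in \cite{BL,LL}. Recently Souza and Vanlaere \cite{SV} disproved null controllability for a large class of space-dependent kernels. According to their account, the positive results available for general kernels of this type require exponential vanishing of the kernel as $t\to T$. We know of no earlier proof of approximate controllability for all operators \eqref{B}, even with analytic coefficients.

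Our starting point is the paper of Kumar, Pani and Joshi \cite{KPJ}. Its Theorem 2.1 asserts that approximate controllability passes from the equation without memory to the equation with memory, and it is applied there to \eqref{A}--\eqref{B} with smooth coefficients. Its Theorem 2.3 then treats the control of least norm. The proof of the first statement applies a strong operator limit to a vector that varies with the limiting parameter, and Theorem \ref{neg} below shows that smoothness is in fact insufficient. We determine, in the scale defined below, exactly how much regularity in time is needed.

Put $V=H_0^1(\Omega)$, $Dv=(v,\partial_1v,\dots,\partial_dv)$ and $D^*F=F_0-\sum_j\partial_jF_j$. Then
\[
B(t,s)=D^*\bb(t,s)D:V\to V',\qquad \bb(t,s)\in\mathcal M:=L^\infty(\Omega;\R^{(d+1)\times(d+1)}).
\]
A \emph{kernel} is any continuous map $\bb$ from $\triangle_T=\{0\le s\le t\le T\}$ to $\mathcal M$. Solutions are understood in $L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];X)$.

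\begin{definition}
Let $L=(L_n)_{n\ge0}$ be nondecreasing with $L_n\ge1$. A kernel $\bb$ belongs to $\G_L$ if, for some $M>0$ and $T_*\in(0,T]$, it is a $C^\infty$ map from $\{T-T_*\le s\le t\le T\}$ to $\mathcal M$ and satisfies there
\begin{equation}\label{class}
\|\partial_t^i\partial_s^j\bb(t,s)\|_\infty\le M^{n+1}(n!)^2L_n^{2n},\qquad n=i+j\ge0 .
\end{equation}
\end{definition}

The choice $L_n=1$ gives the Gevrey class of order two.

Let $Y=L^2((0,T)\times\omega)$, and let $\E:Y\to X$ map $u$ to the final state of \eqref{state} with $y_0=0$. Given $y_0$ and a target $\hat y\in X$, let $\hat z$ be $\hat y$ minus the final state of the uncontrolled solution. The admissible controls with tolerance $\delta>0$ form the set
\[
U_\delta=\{u\in Y:\|\E u-\hat z\|_X\le\delta\}.
\]

\begin{definition}
System \eqref{state} is \emph{approximately controllable} if $U_\delta\ne\emptyset$ for all $y_0,\hat y\in X$ and $\delta>0$. A minimizer of $J(u)=\frac12\|u\|_Y^2$ on $U_\delta$, together with its state, is an \emph{optimal pair}.
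\end{definition}

\noindent{\bf Main Problem.}
\begin{itemize}
\item[(i)] For which $L$ is \eqref{state} approximately controllable for all $A$ and all $\bb\in\G_L$?
\item[(ii)] For these $L$, determine the optimal pair.
\end{itemize}

The answer involves the tower of exponentials $\nu_0=1$, $\nu_{p+1}=2^{\nu_p}$. When $\omega$ is not dense and $A$ ranges over the operators with Lipschitz leading coefficients specified in (A1) below, the sequences in (i) are exactly those with
\begin{equation}\label{tower}
\sum_{p=0}^\infty\frac1{L_{\nu_p}}=\infty .
\end{equation}
The tower appears for the following reason. Using time derivatives up to order $n$, we propagate smallness of an adjoint solution over a distance comparable to $1/L_n$. Each such step costs a fixed number of logarithms, and \eqref{tower} says that the steps add up to any prescribed distance.

We use several classical ideas. The reduction of parabolic uniqueness to an elliptic problem in one more variable appears in Landis and Oleinik \cite{LO} and Lin \cite{Lin}. We carry it out with the classical power series for the sideways heat equation. The absorption of a Volterra term by a Carleman weight is due to Bukhgeim and Klibanov \cite{BK}. Carleman estimates with sources in $H^{-1}$ are known from Imanuvilov and Puel \cite{IP}; we prove the local version that we need. Our counterexample glues infinitely many exact solutions, in the tradition of Pli\'s \cite{Pl} and Cohen (see \cite[Chapter VIII]{Ho}). Once (i) is settled, (ii) follows from the standard penalty method \cite{GLH} and Morozov's discrepancy principle \cite{Mo}.

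Section 2 proves that \eqref{tower} is sufficient and identifies the optimal pair. Section 3 proves that \eqref{tower} is necessary. Section 4 applies the results to concrete classes of kernels.

\section{Approximate controllability and existence of the optimal pair}
We work with the following assumptions.
\begin{description}
\item[(A1)] The matrix $a$ is symmetric, Lipschitz and uniformly positive definite on $\Omega$, and $0\le a_0\in L^\infty(\Omega)$.
\item[(A2)] The kernel $\bb$ belongs to $\G_L$.
\item[(A3)] The sequence $L$ satisfies \eqref{tower}.
\end{description}

Under (A1), equation \eqref{state} is well posed for every kernel, even with a source $f\in L^2(0,T;V')$ in place of $\chi_\omega u$. Indeed, in norms weighted by $e^{-\lambda t}$, the solution operator of $w'+Aw=f$, $w(0)=0$, is bounded from $L^2(V')$ to $L^2(V)$ uniformly in $\lambda\ge0$. The memory operator has norm $O(1/\lambda)$ in the opposite direction. The contraction principle gives a unique solution, and
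\begin{equation}\label{energy}
\|y\|_{L^2(V)}+\|y'\|_{L^2(V')}\le C\big(\|y_0\|_X+\|f\|_{L^2(V')}\big),
\end{equation}
where $C$ depends on the kernel only through a bound for $\|\bb\|_\infty$.

After reversal of time, the adjoint problem is
\begin{equation}\label{adj}
\phi'+A\phi=D^*\int_0^t\cc(t,s)D\phi(s)\,ds,\qquad\phi(0)=\phi_0\in X,
\end{equation}
with $\cc(t,s)=\bb(T-s,T-t)^\top$. Under (A2), $\cc$ satisfies \eqref{class} on $\triangle_{T_*}$.

\begin{lemma}\label{dual}
Under (A1), system \eqref{state} is approximately controllable if and only if every solution of \eqref{adj} that vanishes on $(0,T)\times\omega$ has $\phi_0=0$.
\end{lemma}
\begin{proof}
Take $y_0=0$ and integrate the derivative of $(y(t),\phi(T-t))_X$ over $(0,T)$. The two memory terms cancel by Fubini's theorem, so $(\E^*\phi_0)(t)=\phi(T-t)|_\omega$. The range of $\E$ is dense exactly when $\E^*$ is injective.
\end{proof}

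We shall differentiate the memory term by the Leibniz formula
\begin{equation}\label{leib}
\frac{d^n}{dt^n}\int_0^t\cc(t,s)f(s)\,ds=\int_0^t\partial_t^n\cc(t,s)f(s)\,ds+\sum_{i+l+j=n-1}\binom{j+l}{l}\cc_{il}(t)f^{(j)}(t),
\end{equation}
where $\cc_{il}(t)=\big((\partial_t+\partial_s)^l\partial_t^i\cc\big)(t,t)$. The next lemma treats kernels of Gevrey order two and keeps track of their Gevrey constant.

\begin{lemma}\label{reg}
Assume (A1) and fix $T_0,M>0$. There are $C,K\ge1$ such that the following holds for all $r\in(0,1]$. If
\begin{equation}\label{gev}
\|\partial_t^i\partial_s^j\cc\|_\infty\le Mr^{-2n}(n!)^2\quad\text{on }\triangle_{2T_0},\qquad n=i+j\ge0,
\end{equation}
and $\|\phi_0\|_X\le1$, then the solution of \eqref{adj} belongs to $C^\infty((0,T_0];V)$ and
\[
\|\phi^{(n)}(t)\|_V\le Cr^{-2}e^{r^2/t}(Kr^{-2})^n(n!)^2,\qquad0<t\le T_0,\quad n\ge0.
\]
\end{lemma}
\begin{proof}
Put $R=r^{-2}$, $\theta_0=1$ and $\theta_n(t)=\min(1,nRt)^n$. For $n\ge1$,
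\[
\theta_n\le e\theta_{n-1},\qquad\theta_n/t\le enR\theta_{n-1},\qquad0\le\theta_n'\le en^2R\theta_{n-1},\qquad\theta_n(t)\ge e^{-1/(Rt)}.
\]
With time integrals taken over $(0,2T_0)$, let
\[
E_n=\|\theta_n\phi^{(n)}\|_{L^2(V)}+\|\theta_n\phi^{(n+1)}\|_{L^2(V')}.
\]
Then $E_0\le C$ by \eqref{energy}. Suppose that $E_0,\dots,E_{n-1}$ are finite, and let $m(t)$ be the right side of \eqref{adj}. Formula \eqref{leib} applies to $f=D\phi$ for $t>0$. With $q=n-1-j$, the coefficient of $f^{(j)}$ in it has norm at most
\[
M(2R)^q(q!)^2\sum_{l=0}^q\binom{j+l}{l}=M(2R)^q(q!)^2\binom nq\le M(2R)^q\Big(\frac{n!}{j!}\Big)^2 .
\]
Consequently
\begin{equation}\label{rec}
\|\theta_n'\phi^{(n)}\|_{L^2(V')}+\|\theta_nm^{(n)}\|_{L^2(V')}\le C\sum_{j<n}(2eR)^{n-j}\Big(\frac{n!}{j!}\Big)^2E_j .
\end{equation}

Let $w=\theta_n\phi^{(n)}$ and $g=\theta_n'\phi^{(n)}+\theta_nm^{(n)}$. Their coefficients in an orthonormal eigenbasis of $A$ satisfy $w_k'+\lambda_kw_k=g_k$. Since $w/t\in L^2(V')$, we have $w_k(0)=0$, and hence $\|w_k'\|^2+\lambda_k^2\|w_k\|^2\le\|g_k\|^2$. Dividing by $\lambda_k$ and summing gives
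\[
\|w\|_{L^2(V)}+\|w'\|_{L^2(V')}\le C\|g\|_{L^2(V')}.
\]
Thus $E_n$ is bounded by a constant times the right side of \eqref{rec}. The numbers $x_n=E_n(2eR)^{-n}(n!)^{-2}$ therefore satisfy $x_n\le C\sum_{j<n}x_j$, so $x_n\le(1+C)^nx_0$. Finally, the Sobolev inequality on $(t,t+T_0)$ gives $\|\phi^{(n)}(t)\|_V\le Ce^{r^2/t}(E_n+E_{n+1})$.
\end{proof}

We now add a real variable $\sigma$. Write $\BB_\rho=\{|x|<\rho\}$ and $Z_\rho=(-\rho,\rho)\times\BB_\rho$, and put
\[
\psi_0(x)=x_1+\tfrac12x_1^2-\gamma|x|^2,\qquad\psi(\sigma,x)=\psi_0(x)-|\sigma|^3 .
\]
In the next lemma $\nabla$ and $\dv$ act in $(\sigma,x)$, and $\|\cdot\|$ is the $L^2$ norm.

\begin{lemma}\label{carl}
There are $\gamma\in(0,\frac1{10}]$ and $C,\tau_0\ge1$, depending only on $d$, with the following property. Let $g$ be a symmetric Lipschitz matrix with $|g-I|+|\nabla g|\le\gamma$ on $Z_{2\gamma}$. If $v\in H^1$ and $f,F\in L^2$ have compact support in $Z_\gamma$, and $\dv(g\nabla v)=f+\dv F$, then
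\[
\tau\|e^{\tau\psi}v\|+\|e^{\tau\psi}\nabla v\|\le C\tau^{1/2}\big(\|e^{\tau\psi}f\|+\|e^{\tau\psi}F\|\big),\qquad\tau\ge\tau_0 .
\]
\end{lemma}
\begin{proof}
Put $\xi=g\nabla\psi$, $q=\xi\cdot\nabla\psi$ and $\|w\|_\tau^2=\|\nabla w\|^2+\tau^2\|w\|^2$. The conjugated operator is
\[
P_\tau w=e^{\tau\psi}\dv\big(g\nabla(e^{-\tau\psi}w)\big)=P_1w+P_2w+\tau(2-\dv\xi)w,
\]
where $P_1w=\dv(g\nabla w)+\tau^2qw$ and $P_2w=-2\tau(\xi\cdot\nabla w+w)$. For $w\in C_c^\infty(Z_{2\gamma})$, integration by parts gives, with summation over repeated indices,
\begin{align*}
(P_1w,P_2w)={}&\tau\int\Big[2g_{ij}\,\partial_i\xi_k\,\partial_jw\,\partial_kw+\big(2g_{ij}-\partial_k(g_{ij}\xi_k)\big)\partial_iw\,\partial_jw\Big]\\
&+\tau^3\int\big(\dv(q\xi)-2q\big)w^2 .
\end{align*}
Let $\mathbf e$ be the unit vector in the $x_1$ direction. Up to errors $O(\gamma)$, we have $\xi=\mathbf e$, $\nabla\xi=\mathbf e\otimes\mathbf e$, $q=1$ and $\nabla q=2\mathbf e$ on $Z_{2\gamma}$. The two integrands are thus $2(\partial_{x_1}w)^2+(1+O(\gamma))|\nabla w|^2$ and $(1+O(\gamma))w^2$. Fix $\gamma$ so small that $2(P_1w,P_2w)\ge\tau\|w\|_\tau^2$. For large $\tau$ we obtain
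\begin{equation}\label{carl0}
\tau^{1/2}\|w\|_\tau\le C\|P_\tau w\|,\qquad w\in C_c^\infty(Z_{2\gamma}).
\end{equation}

Now take $w=e^{\tau\psi}v$ and $E=\|e^{\tau\psi}f\|+\|e^{\tau\psi}F\|$. Then
\begin{equation}\label{conj}
P_\tau w=e^{\tau\psi}(f-\tau\nabla\psi\cdot F)+\dv(e^{\tau\psi}F).
\end{equation}
Testing with $w$ gives $\|w\|_\tau\le C(\tau\|w\|+E)$. Let $\Pi$ be a standard mollifier at scale $\kappa/\tau$. Since $\tau\|w-\Pi w\|\le\kappa\|\nabla w\|$, a small fixed $\kappa$ gives
\[
\|w\|_\tau\le C(\tau\|\Pi w\|+E).
\]
For a Lipschitz function $h$, the kernel of the commutator $[h,\Pi]$ contains the factor $h(z)-h(z')$, and Young's inequality yields
\[
\tau\|[h,\Pi]u\|+\|\nabla([h,\Pi]u)\|\le C\|\nabla h\|_\infty\|u\|.
\]
Apply this to $g,\xi,q$, and use only boundedness for $\dv\xi$. It follows that $\|[P_\tau,\Pi]w\|\le C\|w\|_\tau$. Also $\|\Pi P_\tau w\|\le C\tau E$ by \eqref{conj}. Hence \eqref{carl0}, applied to $\Pi w$, gives $\tau^{3/2}\|\Pi w\|\le C(\tau E+\|w\|_\tau)$. We conclude that $\|w\|_\tau\le C\tau^{1/2}E+C\tau^{-1/2}\|w\|_\tau$, and the last term is absorbed.
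\end{proof}

The following lemma is the central step. It propagates smallness across a hyperplane without any smallness assumption on the initial value.

\begin{lemma}\label{local}
For each $K\ge1$ there are $\eta\in(0,1)$ and $N_0$, depending only on $d$ and $K$, with the following property. Let $N\ge N_0$ be an integer and $2\le\Theta\le(\log N)^{1/10}$. Let $v\in C^\infty((0,\Theta];H^1(\BB_1))$ solve
\begin{equation}\label{loc}
v_t-\dv(\tilde a\nabla v)+\tilde a_0v=D^*\int_0^t\kk(t,s)Dv(s)\,ds\quad\text{in }(0,\Theta)\times\BB_1,
\end{equation}
where $\tilde a(x)$ is symmetric and
\begin{gather}
|\tilde a-I|+|\nabla\tilde a|\le\gamma,\qquad|\tilde a_0(x)|\le1,\qquad\|\partial_t^i\partial_s^j\kk\|_\infty\le((i+j)!)^2,\label{h1}\\
\|v\|_{L^2(0,\Theta;H^1(\BB_1))}\le1,\qquad\|v^{(n)}(t)\|_{H^1(\BB_1)}\le e^{1/t}K^n(n!)^2\label{h2}
\end{gather}
for all $i,j,n\ge0$. Put $\Phi(t)=\int_0^tv(s)\,ds$ and $O=\BB_1\cap\{x_1>\eta\}$. Then
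\[
\sup_{t\le\Theta}\|\Phi(t)\|_{H^1(O)}\le\exp(-e^{N^3})\quad\Longrightarrow\quad\sup_{t\le\Theta}\|\Phi(t)\|_{H^1(\BB_\eta)}\le N^{-\eta}.
\]
\end{lemma}
\begin{proof}
The number $\eta$ is fixed in Step 4, and the constants in Steps 1--3 do not depend on it. Throughout, $N$ is large. By \eqref{h2}, $\|\Phi(t)\|_{H^1(\BB_1)}\le t^{1/2}$.

\medskip\noindent\emph{Step 1. An elliptic equation.}
Put $\alpha=\min(\gamma,1/(4\sqrt K))$, $e_n(\sigma)=\sigma^{2n}/(2n)!$ and
\[
W(t,\sigma,x)=\sum_{n\ge0}(-1)^ne_n(\sigma)v^{(n)}(t,x).
\]
For complex $|\sigma|\le2\alpha$, the $n$th term has $H^1(\BB_1)$ norm at most $e^{1/t}4^{-n}$. The series can be differentiated termwise in $t>0$ and $\sigma$, and for $|\sigma|\le\alpha$,
\begin{equation}\label{heat}
W_t+W_{\sigma\sigma}=0,\qquad\|W(t,\sigma)\|_{H^1(\BB_1)}+\|W_\sigma(t,\sigma)\|_{H^1(\BB_1)}\le Ce^{1/t}.
\end{equation}

Define $\I f(\sigma)=\int_0^\sigma f$ and $\Q f=\frac\sigma2\I f$. Then $\I^2e_j=e_{j+1}$ and $\Q e_j=(j+1)e_{j+1}$, so
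\[
\frac1{l!}\I^{2i+2}\Q^le_j=\binom{j+l}{l}e_{i+l+j+1}.
\]
Differentiate \eqref{loc} $n$ times by \eqref{leib}, multiply by $(-1)^ne_n$, and sum. For each fixed $t>0$ this gives
\begin{equation}\label{ell}
-W_{\sigma\sigma}-\dv_x(\tilde a\nabla_xW)+\tilde a_0W=D^*(\K DW+S)\quad\text{in }Z_\alpha,
\end{equation}
where $D$ and $D^*$ act in $x$ only, and
\[
\K=\sum_{i,l\ge0}\frac{(-1)^{i+l+1}}{l!}\kk_{il}(t)\I^{2i+2}\Q^l,\qquad
S=\int_0^t\sum_{n\ge0}(-1)^ne_n(\sigma)\partial_t^n\kk(t,s)Dv(s)\,ds .
\]
To justify the rearrangement and estimate $\K$, let $F=|\int_0^\sigma|f||$. Induction on $l$ gives $|\I\Q^lf(\sigma')|\le F|\sigma'|^{2l}/(4^ll!)$ for $\sigma'$ between $0$ and $\sigma$. Since $(2l)!\le4^l(l!)^2$, it follows that
\[
\frac1{l!}|\I^{2i+2}\Q^lf(\sigma)|\le F\,\frac{|\sigma|^{2(i+l)+1}}{(2(i+l)+1)!}.
\]
As $\|\kk_{il}\|_\infty\le2^l((i+l)!)^2$, the series above converge absolutely, and
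\begin{equation}\label{Kb}
|\K DW(t,\sigma,x)|\le C|\sigma|\,\Big|\int_0^\sigma|DW(t,\sigma',x)|\,d\sigma'\Big|.
\end{equation}
The kernel defining $S$ and its $s$-derivative are bounded. An integration by parts in $s$ gives
\begin{equation}\label{Sb}
|S(t,\sigma,x)|\le C\Big(|D\Phi(t,x)|+\int_0^t|D\Phi(s,x)|\,ds\Big).
\end{equation}

\medskip\noindent\emph{Step 2. Smallness of $W$ over $O$.}
Put $t_1=1/N$ and $\mu_n=\sup_{[t_1,\Theta]}\|\Phi^{(n)}\|_{H^1(O)}$. The hypotheses give $\mu_n\le\bar\mu:=e^{N^3}$ for $n\le N^2+2$. By Taylor's formula, $\mu_{n+1}\le2\mu_n/h+h\mu_{n+2}/2$ for $0<h\le\frac12$. Hence $\mu_{n+1}\le5(\mu_n\bar\mu)^{1/2}$ for $n\le N^2$, and
\[
\mu_n\le25\bar\mu\exp\big(-2^{-n}e^{N^3}\big)\le e^{-N^2},\qquad n\le N^2+1 .
\]
The terms of $W$ with $n>N^2$ contribute at most $e^N4^{-N^2}$. Using Cauchy's estimate for $W_\sigma$, we obtain
\begin{equation}\label{small}
\|W(t)\|_{H^1(Z_\alpha\cap\{x_1>\eta\})}\le Ce^{-N^2},\qquad t_1\le t\le\Theta.
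\end{equation}

\medskip\noindent\emph{Step 3. A weighted estimate.}
Let $0<\rho\le\alpha$, suppose that $\eta\le\rho^3/100$, and put
\[
h_\rho(t)=\|e^{\tau\psi}DW(t)\|_{L^2(Z_\rho)}.
\]
Consider the kernel $\sigma e^{-\tau(\sigma^3-\sigma'^3)}$ on $0<\sigma'<\sigma$. Its integral in $\sigma'$ is at most $\min(\sigma^2,1/(\tau\sigma))\le\tau^{-2/3}$. Its integral in $\sigma$, split at $\sigma=\tau^{-1/3}$, is at most $(\frac12+\frac13)\tau^{-2/3}$. Schur's test and \eqref{Kb} give
\begin{equation}\label{hardy}
\|e^{\tau\psi}\K DW(t)\|_{L^2(Z_\rho)}\le C\tau^{-2/3}h_\rho(t).
\end{equation}

Choose $\chi\in C_c^\infty(Z_\rho)$ equal to $1$ on $Z_{\rho/2}$, and let $g=\operatorname{diag}(1,\tilde a)$. By \eqref{ell}, $\dv(g\nabla(\chi W))=f+\dv F$, where $f,F$ are supported in the support of $\chi$ and
\[
|f|+|F|\le C_\rho\Big(|\chi W|+|\K DW|+|S|+\mathbf 1_{Z_\rho\setminus Z_{\rho/2}}\big(|W|+|\nabla_{\sigma,x}W|\big)\Big).
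\]
Apply Lemma \ref{carl}, and add to both sides the weighted norm of $DW$ on $Z_\rho\setminus Z_{\rho/2}$. The first two terms are absorbed for large $\tau$, because $\tau^{1/2}=o(\tau)$ and $\tau^{1/2}\tau^{-2/3}\to0$. On the part of $Z_\rho\setminus Z_{\rho/2}$ where $x_1\le\eta$,
\[
\psi\le2\eta-\min(\gamma\rho^2/4,\rho^3/8)\le-\rho^3/10.
\]
Where $x_1>\eta$ we use $\psi\le1$ and \eqref{small}. Thus there are $C_\rho,\tau_\rho$ such that
\begin{equation}\label{master}
h_\rho(t)\le C_\rho\tau^{1/2}\Big(\|e^{\tau\psi}S(t)\|_{L^2(Z_\rho)}+e^{-\tau\rho^3/10}\|W(t)\|_{H^1(Z_\rho)}+e^{\tau-N^2}\Big)
\end{equation}
for $\tau\ge\tau_\rho$ and $t_1\le t\le\Theta$. We use this estimate twice.

\medskip\noindent\emph{Step 4. Removal of the factor $e^{1/t}$.}
Fix
\[
\Lambda=\max(2\tau_\alpha,10\alpha^{-3}),\qquad\beta=\frac1{1000\Lambda},\qquad\eta=\frac{\beta^9}{100}.
\]
For $t_1\le t\le2$, take $\rho=\alpha$ and $\tau=\Lambda/t\le N^2$ in \eqref{master}. The last two terms in the bracket are bounded, by \eqref{heat}. The first is at most $Ce^{2\eta\tau}$, by \eqref{Sb} and the smallness of $\Phi$ on $O$. Since $\psi\ge-3\beta^3$ for $|\sigma|<\beta$ and $|x|<\beta^3$, we get
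\begin{equation}\label{slow}
\|W(t)\|_{L^2(-\beta,\beta;H^1(\BB_{\beta^3}))}\le Ce^{4\beta^3\Lambda/t}=Ce^{\beta^2/(250t)},\qquad t_1\le t\le2.
\end{equation}

Next we use the backward heat equation in \eqref{heat}. Let $\zeta\in C_c^\infty(-\beta,\beta)$ equal $1$ on $[-\beta/2,\beta/2]$, and let $\Gamma_t(\sigma)=(4\pi t)^{-1/2}e^{-\sigma^2/(4t)}$. Duhamel's formula, with convolution in $\sigma$, reads
\[
\zeta W(t)=\Gamma_{2-t}*(\zeta W(2))-\int_t^2\Big[2\partial_\sigma\Gamma_{s-t}*(\zeta'W(s))-\Gamma_{s-t}*(\zeta''W(s))\Big]ds .
\]
If $|\sigma|\le\beta/4$, the kernels under the integral are evaluated at distance at least $\beta/4$ from the origin. There $\Gamma_{s-t}$ and its first two derivatives are bounded by
\[
Ce^{-\beta^2/(100(s-t))}\le Ce^{-\beta^2/(100s)}.
\]
This decay dominates the growth in \eqref{slow}. The first term and its $\sigma$-derivative are bounded by \eqref{heat}. Hence $W(t,\sigma)$ and $W_\sigma(t,\sigma)$ are bounded in $H^1(\BB_{\beta^3})$, independently of $N$, for $|\sigma|\le\beta/4$ and $t_1\le t\le2$. Using \eqref{heat} for $t\ge2$, we conclude that
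\begin{equation}\label{bdd}
\|W(t)\|_{H^1(Z_{\beta^3})}\le C,\qquad t_1\le t\le\Theta .
\end{equation}

\medskip\noindent\emph{Step 5. Gronwall's inequality.}
Take now $\rho=\beta^3$ and $\tau=\frac14\log N$, so that $\rho^3/10=10\eta$ and $\Theta\le C\tau^{1/10}$. Put
\[
H(t)=e^{-10\eta\tau}+\sup_{0\le s\le t}\|e^{\tau\psi_0}D\Phi(s)\|_{L^2(\BB_\rho)}.
\]
By \eqref{master}, \eqref{Sb} and \eqref{bdd},
\begin{equation}\label{hH}
h_\rho(t)\le C\Theta\tau^{1/2}H(t),\qquad t_1\le t\le\Theta.
\end{equation}
Since $W=v$ and $W_\sigma=0$ at $\sigma=0$, equation \eqref{heat} gives $v=W+\partial_t\I^2W$. Therefore
\[
\Phi(t)-\Phi(t_1)=\int_{t_1}^tW(s,\sigma)\,ds+\I^2W(t,\sigma)-\I^2W(t_1,\sigma).
\]
Average over $0<\sigma<\tau^{-1/2}$, where $e^{\tau\psi_0}\le e\cdot e^{\tau\psi}$. The Cauchy--Schwarz inequality gives
\[
\|e^{\tau\psi_0}D(\Phi(t)-\Phi(t_1))\|_{L^2(\BB_\rho)}\le C\tau^{1/4}\int_{t_1}^th_\rho(s)\,ds+C\tau^{-3/4}\big(h_\rho(t)+h_\rho(t_1)\big).
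\]
By \eqref{hH} and the monotonicity of $H$,
\[
H(t)\le H(t_1)+C\Theta\tau^{3/4}\int_{t_1}^tH(s)\,ds+C\Theta\tau^{-1/4}H(t).
\]
The last term is at most $H(t)/2$. Also $H(t_1)\le e^{-10\eta\tau}+e^\tau N^{-1/2}\le2e^{-10\eta\tau}$. Since $\Theta^2\tau^{3/4}\le C\tau^{19/20}$, Gronwall's inequality yields
\[
H(\Theta)\le4\exp\big(-10\eta\tau+C\Theta^2\tau^{3/4}\big)\le e^{-6\eta\tau}.
\]
On $\BB_\eta$ we have $\psi_0\ge-2\eta$. Hence $\|\Phi(t)\|_{H^1(\BB_\eta)}\le e^{-4\eta\tau}=N^{-\eta}$ for all $t\le\Theta$.
\end{proof}

We now iterate Lemma \ref{local} down the tower $(\nu_p)$.

\begin{theorem}\label{ucp}
Assume (A1)--(A3) and let $0<T_1\le T$. If a solution of \eqref{adj} vanishes on $(0,T_1)\times\omega$, then $\phi_0=0$.
\end{theorem}
\begin{proof}
We may assume $\|\phi_0\|_X\le1$. Put $T_0=\min(T_1,T_*/3)$ and $\ell_p=L_{\nu_p}$. Let $0<\rho_1<\rho_2$, suppose that the closure of $x_*+\BB_{\rho_2}$ lies in $\Omega$, and set
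\[
m(\rho)=\sup_{t\le T_0}\Big\|\int_0^t\phi(s)\,ds\Big\|_{H^1(x_*+\BB_\rho)}.
\]
We shall prove that $m(\rho_1)=0$ implies $m(\rho_2)=0$. Since $\Omega$ is connected, this gives $\phi=0$ on $(0,T_0)\times\Omega$, and so $\phi_0=0$.

We claim that there is $c>0$ such that, for all large $p$ with $\ell_p\le p^2$ and all $\rho\in[\rho_1,\rho_2]$,
\begin{equation}\label{step}
m(\rho)\le\frac1{\nu_p}\quad\Longrightarrow\quad m\Big(\rho+\frac c{\ell_p}\Big)\le\frac1{\nu_{p-5}}.
\end{equation}

\medskip\noindent\emph{Step 1. Approximation of the kernel.}
Choose a nonnegative function $\varrho$ of Gevrey order $3/2$, with integral one and compact support in the interior of $\triangle_{T_0}$. Put $\mu=\nu_{p-1}$ and
\[
\tilde\cc(z)=\int\cc(z+z'/\mu)\varrho(z')\,dz',\qquad z\in\triangle_{2T_0}.
\]
Only values of $\cc$ on $\triangle_{3T_0}$ occur, and $\|\tilde\cc-\cc\|_\infty\le C/\mu$. A derivative of $\tilde\cc$ of order $n\le\nu_p$ is bounded by $M^{n+1}(n!)^2\ell_p^{2n}$. If $n>\nu_p\ge\mu^2$, we let the derivatives fall on $\varrho$ and obtain the bound
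\[
C^{n+1}\mu^n(n!)^{3/2}\le C^{n+1}e^{n/2}(n!)^2.
\]
Thus $\tilde\cc$ satisfies \eqref{gev} with $r=r_0/\ell_p$ for every sufficiently small $r_0$, with a constant in place of $M$ that is independent of $p$ and $r_0$.

Let $\tilde\phi$ solve \eqref{adj} with kernel $\tilde\cc$ and initial value $\phi_0$. By \eqref{energy},
\begin{equation}\label{pert}
\|\tilde\phi-\phi\|_{L^2(0,2T_0;V)}\le C/\nu_{p-1}.
\end{equation}
Let $K$ be given by Lemma \ref{reg}, and then $\eta$ by Lemma \ref{local}. Neither depends on $p$ or $r_0$.

\medskip\noindent\emph{Step 2. Rescaling.}
Choose $c_0>0$ with $a\ge c_0^2I$, and put $c_1=c_0\eta/2$. Let $x_0$ satisfy $\rho\le|x_0-x_*|\le\rho+c_1r$. Choose a matrix $Q$ with $QQ^\top=a(x_0)$ such that $Q^\top(x_*-x_0)$ points in the positive $x_1$ direction. For $x\in O$,
\[
|x_0+rQx-x_*|\le|x_0-x_*|-c_0\eta r+Cr^2/\rho_1<\rho,
\]
provided $r_0$ is small. For small $r_0$ we also have $x_0+rQ\BB_1\subset\Omega$. Define
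\[
v(t,x)=r^{d+3}\tilde\phi(r^2t,x_0+rQx),\qquad\Theta=T_0/r^2 .
\]
Then $v$ solves \eqref{loc} with
\[
\tilde a=Q^{-1}aQ^{-\top},\qquad\tilde a_0=r^2a_0,\qquad\kk(t,s)=r^2\Sigma^\top\tilde\cc(r^2t,r^2s)\Sigma,
\]
where $\Sigma=\operatorname{diag}(r,Q^{-\top})$ and the coefficients are evaluated at $x_0+rQx$. We have $|\tilde a-I|+|\nabla\tilde a|\le Cr$. By \eqref{gev}, \eqref{energy} and Lemma \ref{reg}, the other bounds in \eqref{h1}--\eqref{h2} hold with an additional factor $Cr$ on the right. Fix $r_0$, independently of $p,\rho,x_0$, so small that all these requirements hold and $\Theta\ge2$.

Take $N=\nu_{p-4}$. Since $\ell_p\le p^2$, we have $\Theta\le Cp^4\le(\log N)^{1/10}$ for large $p$. If $m(\rho)\le1/\nu_p$, then \eqref{pert} gives
\[
\sup_{t\le\Theta}\|\Phi(t)\|_{H^1(O)}\le C/\nu_{p-1}=C\,2^{-2^{2^N}}\le\exp(-e^{N^3}).
\]
Lemma \ref{local} therefore bounds $\int_0^t\tilde\phi$ in $H^1(x_0+\BB_{c_0\eta r})$ by $Cp^CN^{-\eta}$, uniformly for $t\le T_0$. The shell $\rho\le|x-x_*|\le\rho+c_1r$ is covered by $Cr^{-d}$ such balls. Using \eqref{pert} again, we get
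\[
m(\rho+c_1r)\le\frac C{\nu_{p-1}}+Cp^C2^{-\eta\nu_{p-5}}\le\frac1{\nu_{p-5}}
\]
for large $p$. This proves \eqref{step} with $c=c_1r_0$.

\medskip\noindent\emph{Step 3. Iteration.}
Call $p$ good if $\ell_p\le p^2$. By (A3) and monotonicity, $\sum_k1/\ell_{5k}=\infty$. The indices that are not good contribute a finite amount. Given a large $k_0$, choose $k_1$ such that the sum of $c/\ell_{5k}$ over the good indices $5k$ with $k_0<k\le k_1$ exceeds $\rho_2$.

Start from $m(\rho_1)=0\le1/\nu_{5k_1}$ and let $p$ run through $5k_1,5k_1-5,\dots$. At a good index apply \eqref{step}. At any other index keep the radius and weaken the bound to $1/\nu_{p-5}$. Stop when the radius reaches $\rho_2$, which happens at some $p>5k_0$. We obtain $m(\rho_2)\le1/\nu_{5k_0}$. As $k_0$ is arbitrary, $m(\rho_2)=0$.
\end{proof}

For $\epsilon>0$, let $u_\epsilon$ be the unique minimizer on $Y$ of
\[
J_\epsilon(u)=J(u)+\frac1{2\epsilon}\|\E u-\hat z\|_X^2 .
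\]
Our main result is the following.

\begin{theorem}\label{main}
Under (A1)--(A3), system \eqref{state} is approximately controllable from every nonempty open set $\omega\subset\Omega$. For all $y_0,\hat y\in X$ and $\delta>0$ there is a unique optimal pair. Its control is $0$ if $\|\hat z\|_X\le\delta$. Otherwise it is $u_\epsilon$, where $\epsilon>0$ is the unique solution of $\|\E u_\epsilon-\hat z\|_X=\delta$.
\end{theorem}
\begin{proof}
Approximate controllability follows from Lemma \ref{dual} and Theorem \ref{ucp}. The case $\|\hat z\|_X\le\delta$ is clear, so let $\|\hat z\|_X>\delta$. The Euler equation for $J_\epsilon$ gives
\[
u_\epsilon=\E^*(\epsilon I+\E\E^*)^{-1}\hat z,\qquad\hat z-\E u_\epsilon=\epsilon(\epsilon I+\E\E^*)^{-1}\hat z .
\]
The operator $\E\E^*$ is nonnegative and injective. By the spectral theorem, $\|\E u_\epsilon-\hat z\|_X$ increases continuously and strictly from $0$ to $\|\hat z\|_X$ as $\epsilon$ runs over $(0,\infty)$. It therefore equals $\delta$ for exactly one $\epsilon$. For this $\epsilon$ and any $u\in U_\delta$ other than $u_\epsilon$,
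\[
J(u)+\frac{\delta^2}{2\epsilon}\ge J_\epsilon(u)>J_\epsilon(u_\epsilon)=J(u_\epsilon)+\frac{\delta^2}{2\epsilon}.\qedhere
\]
\end{proof}

\begin{remark}
Since $T_1$ is arbitrary in Theorem \ref{ucp}, approximate controllability also holds with controls supported in $(T-T_1,T)\times\omega$. No smallness, sign or convolution structure is required of the kernel, and it need not vanish at the final time.
\end{remark}

\begin{remark}
In \cite[Theorem 2.3]{KPJ} the optimal pair is described as a limit as $\epsilon\to0$. In the setting of Theorem \ref{main}, any weak limit of $u_\epsilon$ hits the target exactly, whereas for $0<\delta<\|\hat z\|_X$ the optimal control has error $\delta$. This is why a positive value of $\epsilon$ is needed.
\end{remark}

\section{Necessity of the series condition}
In this section we assume that $\sum_p1/\ell_p<\infty$, where $\ell_p=L_{\nu_p}$. We construct a nonzero adjoint solution with compact support in space. Its initial value is a chain of highly oscillating packets. The memory term cancels the tail of each packet at the centres of the two neighbouring packets.

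For large $p$ put
\[
w_p=\frac1{\ell_{p-2}}+\frac1{p^2},\qquad N_p=\nu_p^2,\qquad h_p=\frac{w_p}{8N_p}.
\]
The sequence $(w_p)$ is decreasing and summable. Fix an even, nonnegative $\varrho\in C_c^\infty(-\frac14,\frac14)$ with integral one and nonnegative Fourier transform $\hat\varrho$; a convolution square will do. Let $g_p$ be obtained by applying $N_p$ times to $\varrho$ the operator
\[
g\mapsto\tfrac14\big(2g-g(\cdot+1)-g(\cdot-1)\big),
\]
and put $f_p(x)=g_p(x/h_p)$. Then
\[
\hat g_p(\xi)=\sin^{2N_p}(\xi/2)\,\hat\varrho(\xi)\ge0,\qquad|f_p|\le\|\varrho\|_\infty,\qquad\operatorname{supp}f_p\subset[-w_p/4,w_p/4].
\]
For $\re\lambda\ge1$ let $k=\sqrt\lambda$, so that $\re k\ge|k|/\sqrt2$. The function
\begin{equation}\label{res}
R_p(\lambda,x)=\int_\R\frac{e^{-k|x-x'|}}{2k}f_p(x')\,dx'=\frac1{2\pi}\int_\R\frac{\hat g_p(\xi)\cos(x\xi/h_p)}{\lambda+\xi^2/h_p^2}\,d\xi
\end{equation}
solves $(\lambda-\partial_x^2)R_p=f_p$.

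\begin{lemma}\label{packet}
For large $p$, all $\re\lambda\ge1$ and all $m\ge0$:
\begin{description}
\item[(i)] $|\partial_x^mR_p|\le C_mh_p^{-m}/|\lambda|$ on $\R$;
\item[(ii)] $|R_p|\ge2h_p^4/|\lambda|$ for $|x|\le h_p^5$;
\item[(iii)] $|\partial_x^mR_p|\le|k|^me^{-N_p/2}e^{-w_p|k|/12}$ for $|x|\ge w_p/2$.
\end{description}
\end{lemma}
\begin{proof}
We drop the index $p$. Part (i) follows from the second formula in \eqref{res}, since $|\lambda+\xi^2/h^2|\ge|\lambda|$.

At $x=0$, all values of the integrand in that formula lie in one closed quadrant. Hence the modulus of the integral is at least $2^{-1/2}$ times the integral of the modulus. For $|\xi-\pi|\le1/N$ we have $\hat g(\xi)\ge c>0$ and $|\lambda+\xi^2/h^2|\le C|\lambda|/h^2$. Therefore
\[
|R(\lambda,0)|\ge\frac{ch^2}{N|\lambda|}\ge\frac{ch^3}{|\lambda|}.
\]
By (i), $|R(\lambda,x)-R(\lambda,0)|\le C_1h^4/|\lambda|$ for $|x|\le h^5$. This proves (ii).

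For $|x|\ge w/2$, the first formula in \eqref{res} gives
\[
R(\lambda,x)=\frac{he^{-k|x|}}{2k}\big(-\sinh^2(kh/2)\big)^N\int e^{khx'}\varrho(x')\,dx'.
\]
We have $|\sinh z|\le\min(1,|z|)e^{\re z}$ for $\re z\ge0$, and $(N+1)h\le w/4$. Hence
\[
|\partial_x^mR|\le|k|^m\min(1,|k|h/2)^{2N}e^{-w|k|/6}.
\]
If $|k|h\le1$, the middle factor is at most $4^{-N}$. If $|k|h>1$, then $w|k|/12\ge N/2$. This proves (iii).
\end{proof}

\begin{theorem}\label{neg}
Suppose that \eqref{tower} fails and that $\omega$ is not dense in $\Omega$. There are real functions $0\le a_0\in C^\infty(\overline\Omega)$ and $b\in C^\infty([0,\infty)\times\overline\Omega)$, and a constant $M$, such that
\[
|\partial_t^nb(t,x)|\le e^tM^{n+1}(n!)^2L_n^{2n},\qquad n\ge0,
\]
and such that the Dirichlet problem for
\[
y_t-\Delta y+a_0y=\int_0^tb(t-s,x)y(s,x)\,ds+\chi_\omega u
\]
is not approximately controllable in any time $T>0$. If $d=1$ or $d=3$, one can take $a_0=0$.
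\end{theorem}
\begin{proof}
\emph{Step 1. The chain of packets.}
We first work on $\R$. Fix a large integer $P$ and put $p_j=P+|j|$ for $j\in\mathbb Z$. Choose points $x_j$ with $x_{j+1}-x_j=\max(w_{p_j},w_{p_{j+1}})$. They lie in a compact interval $\mathcal J$ whose length tends to zero as $P\to\infty$. Put
\[
I_j=[x_j-h_{p_j}^5,\,x_j+h_{p_j}^5]\subset\mathcal J,\qquad v_j(\lambda,x)=R_{p_j}(\lambda,x-x_j).
\]
The intervals $I_j$ are disjoint, and $I_{j\pm1}$ are at distance at least $w_{p_j}/2$ from $x_j$.

Choose $\chi_j\in C_c^\infty(\R;[0,1])$ equal to $1$ between $I_{j-1}$ and $I_{j+1}$, with $\chi_j'$ supported in the interiors of these two intervals. We can arrange that $|\chi_j^{(m)}|\le C_mh_{p_i}^{-5m}$ on $I_i$ for $i=j\pm1$. Define
\[
\phi_0=\sum_jf_{p_j}(\cdot-x_j),\qquad\Psi=\sum_j\chi_jv_j,\qquad F=-\sum_j(2\chi_j'\partial_xv_j+\chi_j''v_j).
\]
These functions are supported in $\mathcal J$. The terms of $\phi_0$ have disjoint supports, so $\phi_0$ is bounded and nonzero.

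Fix $j$, and write $p=p_j$ and $\mu=\nu_{p-1}$. Since $N_p=4^\mu$, both $1/h_p$ and $1/w_{p+1}$ are at most $e^{C\mu}$. On $I_j$ we have $\chi_j=1$, and only the terms with indices $j\pm1$ contribute to $\Psi-v_j$ and to $F$. For these terms $N_{p_{j\pm1}}\ge\mu^2$ and $w_{p_{j\pm1}}\ge w_{p+1}$. Lemma \ref{packet}(iii) and the inequality $|k|^qe^{-w|k|/24}\le C_qw^{-q}$ give
\begin{equation}\label{tail}
|\partial_x^m(\Psi-v_j)|+|\partial_x^mF|\le C_me^{C_m\mu-\mu^2/2}|\lambda|^{-3}e^{-w_{p+1}|k|/24}\quad\text{on }I_j.
\end{equation}
The same bound holds for each contributing term. The three series thus converge boundedly, and so
\begin{equation}\label{Psi}
(\lambda-\partial_x^2)\Psi=\phi_0+F\quad\text{in }\mathcal D'(\R).
\end{equation}
In particular $\Psi(\lambda,\cdot)\in H^2(\R)$.

\medskip\noindent\emph{Step 2. The kernel.}
If $P$ is large, Lemma \ref{packet}(i),(ii) and \eqref{tail} show that on $I_j$
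\[
|\Psi|\ge h_p^4/|\lambda|,\qquad|\partial_x^m\Psi|\le C_me^{C_m\mu}/|\lambda|.
\]
Define $\beta(\lambda,x)=F/\Psi$ on $\bigcup_jI_j$ and $\beta=0$ elsewhere. Then $F=\beta\Psi$ on $\R$, and $\beta$ vanishes near the endpoints of each $I_j$. The quotient rule gives
\begin{equation}\label{beta}
|\partial_x^m\beta|\le C_me^{-\mu^2/4}|\lambda|^{-2}e^{-w_{p+1}|k|/24}\quad\text{on }I_j.
\end{equation}
The function $\beta$ is holomorphic in $\re\lambda>1$, continuous up to the boundary, and real for real $\lambda$. By \eqref{beta} it is the Laplace transform of the real function
\[
b(t,x)=\frac1{2\pi i}\int_{\re\lambda=1}e^{\lambda t}\beta(\lambda,x)\,d\lambda,\qquad t\ge0.
\]
Since $|k|^{2n}e^{-w|k|/24}\le(2n)!(24/w)^{2n}$, we obtain
\[
|\partial_t^n\partial_x^mb|\le C_me^te^{-\mu^2/4}(n!)^2(48/w_{p+1})^{2n}\quad\text{on }I_j .
\]
If $n\ge\mu$, then $1/w_{p+1}\le\ell_{p-1}=L_\mu\le L_n$. If $n<\mu$, then $w_{p+1}^{-2n}\le(p+1)^{4\mu}\le e^{\mu^2/8}$. In both cases
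\[
|\partial_t^n\partial_x^mb|\le C_me^te^{-\nu_{p_j-1}^2/8}(n!)^2(48L_n)^{2n}\quad\text{on }I_j .
\]
These bounds are summable in $j$. Hence $b$ is smooth on $[0,\infty)\times\R$ and satisfies the required estimate.

\medskip\noindent\emph{Step 3. Conclusion for $d=1$.}
Take $P$ large and translate so that $\mathcal J\subset\Omega\setminus\overline\omega$. For every $T$, the adjoint equation \eqref{adj} is
\[
\phi_t-\phi_{xx}=\int_0^tb(t-s,x)\phi(s,x)\,ds.
\]
Let $\phi$ be its solution with initial value $\phi_0$. As $|b|\le Ce^t$, the contraction argument preceding \eqref{energy} gives $e^{-\lambda_0t}\phi\in L^2(0,\infty;V)$ for some $\lambda_0$. For large real $\lambda$, the Laplace transform of $\phi$ is the unique solution $v\in V$ of the coercive equation $(\lambda-\partial_x^2-\beta)v=\phi_0$. By \eqref{Psi}, it equals $\Psi(\lambda,\cdot)$.

Uniqueness of the Laplace transform shows that $\phi(t)$ is supported in $\mathcal J$ for all $t$. Thus $\phi$ vanishes on $(0,\infty)\times\omega$ although $\phi_0\ne0$, and Lemma \ref{dual} applies.

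\medskip\noindent\emph{Step 4. Conclusion for $d\ge2$.}
Choose the origin and $\rho>0$ so that $\BB_\rho\subset\Omega\setminus\overline\omega$, and place $\mathcal J$ in $(0,\rho)$. Put $c_d=(d-1)(d-3)/4$. Choose $\kappa\ge0$ and a smooth $a_0\ge0$ with $a_0=\kappa-c_d/|x|^2$ for $|x|\in\mathcal J$. For $d=3$ take $\kappa=0$ and $a_0=0$. If $v\in H^2(\R)$ is supported in $\mathcal J$, then
\[
(-\Delta+a_0)\big(|x|^{(1-d)/2}v(|x|)\big)=|x|^{(1-d)/2}(-v''+\kappa v)(|x|).
\]
Step 3 now applies with the kernel $e^{-\kappa t}b(t,|x|)$, the initial value $|x|^{(1-d)/2}\phi_0(|x|)$ and the Laplace transform $|x|^{(1-d)/2}\Psi(\lambda+\kappa,|x|)$. By Leibniz's rule, this kernel satisfies the stated estimate with a larger $M$.
\end{proof}

Theorems \ref{main} and \ref{neg} together answer part (i) of the Main Problem.

\begin{corollary}\label{iff}
Fix $T>0$ and a nonempty open set $\omega\subset\Omega$ that is not dense. System \eqref{state} is approximately controllable for every $A$ satisfying (A1) and every $\bb\in\G_L$ if and only if $\sum_p1/L_{\nu_p}=\infty$.
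\end{corollary}

\begin{remark}
In Theorem \ref{neg} the operator $B(t,s)$ is bounded on $X$ and smooth in $(t,s)$, and the equation without memory is approximately controllable. All hypotheses of \cite[Theorem 2.1]{KPJ} therefore hold, and that theorem needs an additional assumption.
\end{remark}

\begin{remark}
Corollary \ref{iff} characterizes classes of kernels. An individual kernel may give a controllable system with much less regularity. The space-independent $C^1$ convolution kernels of \cite{HP} are examples, and Theorem \ref{main} does not contain that result.
\end{remark}

\section{Application}
Assume (A1). With $L_n=1$, Theorem \ref{main} gives approximate controllability for every operator \eqref{B} whose kernel is of Gevrey order two, and in particular analytic, near $t=s=T$, as a map with values in $L^\infty(\Omega)$. An example is heat conduction with finitely many heterogeneous relaxation mechanisms:
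\[
y_t+Ay=\sum_{l=1}^m\int_0^t\Big[\dv\big(e^{-\lambda_l(x)(t-s)}K_l(x)\nabla y(s)\big)+e^{-\lambda_l(x)(t-s)}q_l(x)y(s)\Big]ds+\chi_\omega u .
\]
The rates $\lambda_l$, the matrices $K_l$ and the functions $q_l$ may be arbitrary bounded measurable functions. This system is approximately controllable in every time $T>0$ from every nonempty open set $\omega$, and Theorem \ref{main} gives its optimal pair.

To locate the threshold on an explicit scale, let $\log^*n=\min\{p:\nu_p\ge n\}$ be the iterated logarithm. Take $L_n=(1+\log^*n)^\theta$ with $\theta\ge0$, so that $L_{\nu_p}=(1+p)^\theta$. If $\omega$ is not dense, Corollary \ref{iff} shows that the bounds
\[
\|\partial_t^i\partial_s^j\bb\|_\infty\le M^{n+1}(n!)^2(1+\log^*n)^{2\theta n},\qquad n=i+j,
\]
guarantee approximate controllability for all $A$ satisfying (A1) exactly when $\theta\le1$. For $\theta>1$, the kernel of Theorem \ref{neg} belongs to every Gevrey class of order greater than two in time. Thus two is the largest Gevrey order for which Theorem \ref{main} holds.

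\end{document}
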